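# Learning the Best Post-Training Transformation for Robust Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An increasing transformation of the score leaves vanilla conformal prediction unchanged, but it can greatly shrink the sets of Randomized Smoothed Conformal Prediction (RSCP). Existing methods fix its shape in advance, as a sigmoid or a step. We ask how much data is needed to compete with the *best* monotone transformation. With slack $\eta$ in the radius and accuracy $\xi$, the answer is $\Theta(\xi^{-2}\eta^{-1/2})$ examples, unless $\xi$ is exponentially small. This holds in any dimension and for any number of classes. Procedures that pass their learned transformation to RSCP need $\Theta(\xi^{-2}\eta^{-1})$ examples. The gap arises because, under a CDF certificate, an error in the transformation adds to the attack radius in quadrature. We also find the sharp form of this effect: $k$ hard thresholds can replace any transformation at the price of adding $(4\pi^2+o(1))/k^2$ to the squared normalized radius, and this constant is optimal.

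## 1 Introduction

Conformal prediction turns a classifier on $K$ labels into a set predictor that contains the true label with probability $1-\alpha$ (Vovk et al., 2005). Its robust version requires

$$\mathbb P[Y\in C(\tilde X)]\ge 1-\alpha$$

for every attack with $\|\tilde X-X\|_2\le\epsilon$. RSCP (Gendler et al., 2022) achieves this by averaging the score over Gaussian noise and inflating the conformal threshold.

Yan et al. (2024) observed that a monotone map applied to the score *before* averaging can make these sets much smaller. Their Post-Training Transformation (PTT) ranks the score on a holdout set and applies a sigmoid. They support the zero-temperature limit, a step, with a one-dimensional analysis. They also give an example in which PTT raises the average size from 0.525 to 0.529. BinCP (Zargarbashi & Bojchevski, 2025) later made the step its basic ingredient.

We show that fixing the shape can cost a factor $(K+1)/2$, so it is natural to learn the shape from the holdout set. This raises two challenges. (1) The transformations form an infinite-dimensional class, so we must know what an approximation costs. (2) The resulting sets have unbounded VC dimension, so standard generalization bounds do not apply. Our contributions are as follows.

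1. We show that approximation error adds to the radius in quadrature. We determine the loss from using $k$ thresholds, including its constant (Section 3).
2. We give a procedure with finite-sample robust coverage that competes with every monotone transformation at rate $m^{-2/5}$ from $m$ examples. No robust predictor does better, and the best rate within RSCP is $m^{-1/3}$ (Section 4).
3. We give an instance on which RSCP, PTT at every temperature, and the later methods CAS, BinCP and RCP1 return at least half of the labels on average, while the best transformation returns singletons (Section 5).

## 2 Background and related works

### 2.1 Randomized smoothed conformal prediction

Let $S:\mathbb R^p\times[K]\to[0,1]$ be a measurable base score, let $\delta\sim\mathcal N(0,\sigma^2I)$, and put $r=\epsilon/\sigma>0$. Write $\Phi,\varphi$ for the standard normal cdf and density, and define

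$$g_s(a)=\Phi(\Phi^{-1}(a)+s),\qquad g=g_r .$$

The map $g_s$ is concave for $s\ge0$ and convex for $s\le 0$. For a standard Gaussian vector $Z$ and any $[0,1]$-valued $f$, the Neyman–Pearson lemma gives (Cohen et al., 2019; Salman et al., 2019)

$$g_{-\|v\|}(\mathbb Ef(Z))\le \mathbb Ef(Z+v)\le g_{\|v\|}(\mathbb Ef(Z)).\tag{1}$$

Let $\mathcal M$ be the class of nondecreasing maps $Q:[0,1]\to[0,1]$. The set with threshold $\tau$ and inflation $R$ is

$$C^{Q,\tau}_R(x)=\{y:\ \mathbb E\,Q(S(x+\delta,y))\le\Phi(\tau+R)\}.$$

RSCP calibrates $\tau$ so that $C_0^{Q,\tau}$ covers clean data, and it outputs $C_r^{Q,\tau}$. The original method takes $Q$ to be the identity, PTT takes a sigmoid of the rank, and BinCP takes a step. We use exact expectations until Section 4.3, which treats the Monte Carlo version RSCP+ of Yan et al. (2024).

### 2.2 CDF certificates

Kumar et al. (2020) apply (1) to each level set of the score, and CAS (Zargarbashi et al., 2024) uses their bound for conformal prediction. We write it as follows.

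The *profile* of $(x,y)$ is a nondecreasing $h:\mathbb R\to[0,1]$ such that $h(Z)$, with $Z\sim\mathcal N(0,1)$, has the law of $S(x+\delta,y)$. Define

$$W^S_s(x,y)=\int_0^1 g_s\big(\mathbb P[S(x+\delta,y)>u]\big)\,du=\mathbb E\,h(Z+s).$$

For the score $Q\circ S$ this equals $W_s(Q,h):=\mathbb E\,Q(h(Z+s))$. The usual smoothed score is $W_0$. By (1),

$$W_{s-r}(\tilde x,y)\le W_s(x,y)\qquad\text{whenever }\|\tilde x-x\|_2\le\epsilon.\tag{2}$$

By Jensen's inequality,

$$W_s\le g_s(W_0),\qquad W_{-s}\ge g_{-s}(W_0)\qquad(s\ge0).\tag{3}$$

Up to binning, CAS calibrates $W_s^S$ and tests $W^S_{s-r}$, with $s=0$ or $s=r$.

## 3 Challenge 1: approximating a transformation

**Intuition.** Suppose that a score is changed by at most $\mu$ on the $\Phi^{-1}$ scale. Treating the change and the attack separately suggests an inflation of $r+\mu$. However, a soft score is a hard threshold with one extra Gaussian coordinate. Changing the score shifts that coordinate, and this shift is orthogonal to the attack.

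**Theorem 1.** *Let $g_{-\mu}\circ S\le S'\le g_\mu\circ S$, let $s\ge0$, and put $\rho=\sqrt{s^2+\mu^2}$. Then*

$$W_s^{S'}\le g_\rho(W_0^S),\qquad W_{-s}^{S'}\ge g_{-\rho}(W_0^S).$$

*Proof.* Let $h$ be the profile under $S$, and let $f(z,z')=\mathbf 1\{\Phi^{-1}(h(z))+z'>0\}$. For independent standard normals $Z,Z'$ we have $\mathbb Ef(Z,Z')=W_0^S$ and

$$\mathbb Ef(Z+s,Z'+\mu)=\mathbb E\,g_\mu(h(Z+s))\ge W_s^{S'}.$$

Now apply (1) in the plane. The shift $(-s,-\mu)$ gives the second bound. ∎

This is the composition rule of Gaussian differential privacy (Dong et al., 2022), with the error in the score as the second mechanism. Together with (2), it shows that one may calibrate with $S$ and test with $S'$ using the inflation $\sqrt{r^2+\mu^2}$.

We next find the exact price of replacing a transformation by finitely many thresholds. Fix $r$ and $\tau\in\mathbb R$. A *$k$-threshold predictor* $C'$ has upper intervals $U_1,\dots,U_k\subseteq[0,1]$. It decides whether $y\in C'(x)$ by an arbitrary function of the $k$ numbers $\mathbb P[S(x+\delta,y)\in U_j]$. It *simulates $Q$ with inflation $R$* if, for every base score,

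$$C_0^{Q,\tau}(x)\subseteq C'(\tilde x)\subseteq C_R^{Q,\tau}(\tilde x)\qquad\text{whenever }\|\tilde x-x\|_2\le\epsilon .$$

The first inclusion gives robust coverage, and the second controls size. Let $R_k$ be the infimum of those $R$ for which every $Q\in\mathcal M$ can be simulated.

**Theorem 2.** *As $k\to\infty$,*

$$R_k^2=r^2+\frac{4\pi^2+o(1)}{k^2}.$$

*The bound is attained by CAS applied to $Q\circ S$, with bin widths proportional to $\sin^2\frac{\pi j}{k+2}$ for $j=1,\dots,k+1$.*

The proof is in Appendix A.

**Remark.** Equal bins lose order $1/k$, as the proof also shows. The constant $4\pi^2$ is the least Fisher information of a density supported on a unit interval. The same extremal problem appears in estimating a bounded normal mean (Bickel, 1981).

## 4 Challenge 2: learning a transformation

Fix $\alpha\in(0,1)$, $r>0$ and $B>0$. Our benchmark is the best transformation for the population:

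$$\mathrm{OPT}(\alpha,R)=\inf\big\{\mathbb E|C_R^{Q,\tau}(X)|:\ Q\in\mathcal M,\ |\tau|\le B,\ \mathbb P[Y\in C_0^{Q,\tau}(X)]\ge1-\alpha\big\}.$$

A bound on $\tau$ holds automatically for nontrivial RSCP+ sets (Corollary 6).

A *procedure* receives $S$ and $m$ i.i.d. labeled examples, and it returns a possibly randomized set predictor $\hat C$. It is *$(\xi,\eta)$-competitive* if, for every base score and distribution, it has robust coverage $1-\alpha$ at radius $\epsilon$ and

$$\mathbb E|\hat C(X)|\le \mathrm{OPT}(\alpha-\xi,\,r+\eta)+K\xi .$$

Comparing with a slightly larger radius follows Ashtiani et al. (2023). A procedure is *of RSCP type* if $\hat C=C_r^{\hat Q,\hat\tau}$, where $\hat Q\in\mathcal M$ and $\hat\tau$ depend on the data and $\mathbb P[Y\in C_0^{\hat Q,\hat\tau}(X)]\ge1-\alpha$.

### 4.1 The split certificate

**Key idea.** We train with the RSCP certificate and deploy with the CDF certificate. The difference between the two absorbs the first-order effect of an error in $Q$. Both coverage and size need this protection, so we spend half of the radius on each.

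**Algorithm.** Divide the data into holdout and calibration sets of size $n=\lfloor m/2\rfloor$. Let $\mathcal T$ be a grid of $O(1/\eta)$ points in $[-B,B]$ that contains the endpoints and has spacing at most $\eta/2$.

1. Choose $(\hat Q,\hat\tau)\in\mathcal M\times\mathcal T$ to minimize the holdout size of $C^{Q,\tau}_{r+\eta/2}$, subject to $C_0^{Q,\tau}$ having holdout coverage at least $1-\alpha+3\xi/4$. The choice $Q\equiv0$ is always feasible.
2. Let $\hat t$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest calibration value of $W_{r/2}^{\hat Q\circ S}(x_i,y_i)$.
3. Output $\hat C(x)=\{y: W^{\hat Q\circ S}_{-r/2}(x,y)\le\hat t\}$.

Exchangeability and (2) give robust coverage for any $\hat Q$. By (3), the output is contained in the calibrated RSCP set for the same $\hat Q$.

**Theorem 3.** *There are $c_0,c_1>0$, depending only on $(\alpha,r,B)$, such that the following hold for $0<\xi,\eta\le c_0$.*

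*(a) The algorithm is $(\xi,\eta)$-competitive when $m\ge c_1\xi^{-2}(\eta^{-1/2}+\log\frac1\xi)$. Every $(\xi,\eta)$-competitive procedure needs $m\ge c_0\xi^{-2}\eta^{-1/2}$.*

*(b) Among procedures of RSCP type, $c_1\xi^{-2}(\eta^{-1}+\log\frac1\xi)$ examples suffice, and $c_0\xi^{-2}\eta^{-1}$ are necessary.*

*The lower bounds hold already for $p=1$ and $K=2$.*

Taking $\xi=\eta$ gives the optimal rates $m^{-2/5}$ and $m^{-1/3}$, with no logarithmic factors. Letting $\eta\to0$ shows that some slack in the radius is unavoidable.

**Remark.** The slack in the level can be removed. Run the algorithm at level $\alpha+\xi$, and output all labels with probability $\xi/(\alpha+\xi)$. Robust coverage is then at least $1-\alpha$, and the size is at most $\mathrm{OPT}(\alpha,r+\eta)+K\xi(1+1/\alpha)$.

### 4.2 Upper bounds

Theorem 1 does not apply directly, because $\mathcal M$ is not totally bounded in the supremum norm. We need a version for errors that are small on average. Let $\psi(a)=a^{1/3}-(1-a)^{1/3}$. For a profile $h$ and a probability measure $\nu$ on $\mathbb R$, put

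$$d_{h,\nu}(Q,Q')=\|\psi\circ Q\circ h-\psi\circ Q'\circ h\|_{L_3(\nu)} .$$

**Lemma 4.** *Let $s>0$, $|\tau|\le B'$ and $0<\mu\le1$. Let $\nu$ be the Cauchy law with center $-\tau$ and scale $\mu$. If $d_{h,\nu}(Q,Q')\le\mu$, then*

$$W_0(Q,h)\le\Phi(\tau)\ \Longrightarrow\ W_s(Q',h)\le\Phi(\tau+s)+O(\mu^2),$$

$$W_0(Q,h)\ge\Phi(\tau)\ \Longrightarrow\ W_{-s}(Q',h)\ge\Phi(\tau-s)-O(\mu^2).$$

*The constants depend only on $s$ and $B'$.*

*Proof.* Write $a=Q\circ h$, $b=Q'\circ h$, $\bar b=\min(b,1-b)$ and $\Delta=|\psi(a)-\psi(b)|$. Let $L(z)=e^{sz-s^2/2}$, $\lambda=L(-\tau)$ and $q=|L/\lambda-1|$. We have

$$W_s(Q',h)=\mathbb E[Lb],\qquad \Phi(\tau+s)=\mathbb E(L-\lambda)_++\lambda\Phi(\tau).$$

If $\mathbb Ea\le\Phi(\tau)$, it follows that

$$W_s(Q',h)-\Phi(\tau+s)\le\mathbb E[Lb-\lambda a-(L-\lambda)_+]\le\lambda\,\mathbb E\big[|a-b|-q\bar b\big].\tag{4}$$

Both $|a^{1/3}-b^{1/3}|$ and $|(1-a)^{1/3}-(1-b)^{1/3}|$ are at most $\Delta$. Hence, for every $q'>0$, the AM–GM inequality gives

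$$|a-b|\le(\bar b^{1/3}+\Delta)^3-\bar b\le5\bar b^{2/3}\Delta+3\Delta^3\le q'\bar b+(3+19/q'^2)\Delta^3 .$$

Choose $q'(z)=q(z)+\mu\mathbf 1\{|z+\tau|\le\mu\}$. Since $q(z)\ge(1-e^{-s})\min(1,|z+\tau|)$,

$$\varphi(z)\Big(3+\frac{19}{q'(z)^2}\Big)\lesssim\frac1{\mu^2+(z+\tau)^2}=\frac\pi\mu\,\frac{d\nu}{dz}.$$

The last expectation in (4) is therefore at most

$$\mu\,\mathbb P[|Z+\tau|\le\mu]+O(\mu^{-1})\int\Delta^3d\nu=O(\mu^2).$$

For the second claim, apply this argument to $1-a(-z)$, $1-b(-z)$ and $-\tau$, using $\psi(1-u)=-\psi(u)$. ∎

In the next lemma each example carries a fixed number of profiles. The population mean $\mathbb E$ and the holdout mean $\hat{\mathbb E}$ also average over these profiles.

**Lemma 5.** *Fix $\nu$ and $0<\mu\le1$. Let $\ell(Q,h)$ and $\ell'(Q,h)$ be $\{0,1\}$-valued losses, with $\ell$ monotone in $Q$ for the pointwise order. Suppose that $\ell(Q',h)\le\ell'(Q,h)$ whenever $d_{h,\nu}(Q,Q')\le\mu$. Then with probability at least $1-\zeta$, every $Q\in\mathcal M$ satisfies*

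$$\mathbb E\,\ell(Q,h)\le\hat{\mathbb E}\,\ell'(Q,h)+O\Big(\sqrt{(\mu^{-1}+\log(1/\zeta))/n}\Big).$$

*Proof.* We use two results of van der Vaart & Wellner (1996).

- Under any probability measure, the monotone functions into $[-1,1]$ are covered by $e^{O(1/u)}$ brackets of $L_3$ width $u$ (Theorem 2.7.5).
- A class of $[0,1]$-valued functions with $L_2$ bracketing numbers $N_{[\,]}(u)$ has expected uniform deviation $O\big(n^{-1/2}\int_0^1\sqrt{1+\log N_{[\,]}(u)}\,du\big)$ (Theorem 2.14.2).

Apply the first result to the functions $\psi\circ Q$, under the law of $h(T)$, where $h$ is a random profile and $T\sim\nu$ is independent of it. Use the widths $\mu2^{-l}$ for $l=0,\dots,n$. Taking common refinements gives nested partitions $\mathcal P_l$ of $\mathcal M$ with $\log|\mathcal P_l|\lesssim2^l/\mu$.

For a cell $A\in\mathcal P_l$, let $\underline Q_A,\overline Q_A\in\mathcal M$ be its pointwise infimum and supremum. Call $A$ *narrow at $h$* if $d_{h,\nu}(\underline Q_A,\overline Q_A)\le\mu$. By Markov's inequality, this fails with probability at most $8^{-l}$.

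Given $Q$ and $h$, take the coarsest cell $A\ni Q$ that is narrow at $h$, and set

$$f_Q(h)=\max\{\ell(\underline Q_A,h),\ \ell(\overline Q_A,h)\}.$$

Set $f_Q(h)=0$ if there is no such cell. The hypothesis gives $f_Q(h)\le\ell'(Q,h)$. Monotonicity gives $\mathbb E\ell(Q,h)\le\mathbb Ef_Q+8^{-n}$.

There are at most $|\mathcal P_n|$ functions $f_Q$. Those coming from one cell of $\mathcal P_l$ agree wherever that cell is narrow. After averaging over the profiles of an example, they lie in a bracket of $L_2$ width at most $8^{-l/2}$. Thus $\log N_{[\,]}(u)\lesssim\mu^{-1}u^{-2/3}$. The second result bounds the expected uniform deviation by $O((\mu n)^{-1/2})$, and McDiarmid's inequality finishes the proof. ∎

*Proof of the upper bounds in Theorem 3.* For $\tau\in\mathcal T$ put $t_\tau=\Phi(\tau+r/2+\eta/4)$. Consider the following two pairs of losses.

| Profiles | $\ell$ is the indicator of | $\ell'$ is the indicator of |
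|---|---|---|
| true label | $W_{r/2}>t_\tau$ | $W_0>\Phi(\tau)$ |
| all $K$ labels | $W_{-r/2}\le t_\tau$ | $W_0\le\Phi(\tau+r+\eta/2)$ |

Let $\mu$ be a small constant times $\sqrt\eta$. Apply Lemma 4 with $s=r/2$, at $\tau$ for the first pair and at $\tau+r+\eta/2$ for the second. It shows that both pairs satisfy the hypothesis of Lemma 5.

Fix a pair $(Q^*,\tau^*)$ that is feasible for $\mathrm{OPT}:=\mathrm{OPT}(\alpha-\xi,r+\eta)$ and has size at most $\mathrm{OPT}+K\xi/4$. Round $\tau^*$ up to the grid. We now use Lemma 5, a union bound over $\mathcal T$, and Hoeffding's inequality. With the stated sample size, all of the following hold with probability at least $1-\xi/4$.

- The rounded pair is feasible in Step 1, and its objective is at most $\mathrm{OPT}+K\xi/2$.
- For $\hat Q$, we have $\mathbb P[W_{r/2}(X,Y)\le t_{\hat\tau}]\ge1-\alpha+\xi/2$.
- For $\hat Q$, we have $\mathbb E|\{y:W_{-r/2}(X,y)\le t_{\hat\tau}\}|\le\mathrm{OPT}+3K\xi/4$.
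- At least $n(1-\alpha+\xi/4)\ge(1-\alpha)(n+1)$ calibration scores are at most $t_{\hat\tau}$. Hence $\hat t\le t_{\hat\tau}$.

The failure event adds at most $K\xi/4$ to the expected size. This proves the upper bound in (a).

For (b), pass $\hat Q$ to RSCP. Keep both losses $\ell'$, and let the losses $\ell$ indicate $W_0>\Phi(\tau+\eta/4)$ and $W_0\le\Phi(\tau+r+\eta/4)$. With $\nu=\mathcal N(0,1)$ we have $|W_0(Q,h)-W_0(Q',h)|\le3d_{h,\nu}(Q,Q')$. So Lemma 5 applies with $\mu$ a small constant times $\eta$, and the rest is unchanged. ∎

The lower bounds are proved in Appendix B.

### 4.3 Monte Carlo scores and robust conformal training

With $N_{\rm MC}$ noise samples and $0<\beta<\alpha/2$, put $b=\sqrt{\ln(1/\beta)/(2N_{\rm MC})}$ and assume $b<1/2$. Let $\hat S$ be the sample mean of the transformed noisy scores. RSCP+ takes a threshold $t$ with $\mathbb P[\hat S(X,Y)\le t]\ge1-\alpha+2\beta$. With inflation $R$, it outputs

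$$\{y:\hat S(x,y)-b\le g_R(\min(1,t+b))\}.$$

Let $\mathrm{OPT}^+(\alpha,R)$ be the infimum of its expected size over all $Q\in\mathcal M$ and all such $t$.

From the empirical law of the noisy scores, form a profile $h^+$ by moving the lowest mass $b$ to 1. Form $h^-$ by moving the highest mass $b$ to 0.

**Corollary 6.** *Run the algorithm at level $\alpha-2\beta$ with $B=\Phi^{-1}(1-b)$. Use $h^+$ in the constraint and in Step 2, and use $h^-$ in the objective and in Step 3. The output has robust coverage $1-\alpha$ against attacks that do not see the test noise. With the sample size of Theorem 3(a), its expected size is at most $\mathrm{OPT}^+(\alpha-\xi,r+\eta)+K\xi$.*

*Proof.* By the one-sided DKW inequality (Massart, 1990), an empirical cdf deviates by more than $b$ in a given direction with probability at most $\beta$. So, except with probability $2\beta$, we have $h\le h^+$ at the clean test pair and $h^-\le h$ at the perturbed pair, almost everywhere. Exchangeability and (2) then give coverage.

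The size analysis above uses no relation between the profiles in the two rows of the table, so it applies to $h^+$ and $h^-$. Moreover, $W_0(Q,h^+)\le\hat S+b$ and $W_0(Q,h^-)\ge\hat S-b$. Thus an RSCP+ rule with $t+b\le1-b$ gives a comparator, with $\Phi(\tau)=t+b$, that is at least as good. Every other RSCP+ rule has size $K$. ∎

The split certificate also helps when the score itself is trained, as in the robust conformal training of Yan et al. (2024).

**Corollary 7.** *Let a class of base scores be covered by $N$ measurable brackets $[\underline S,\overline S]$ with $\overline S\le g_\mu\circ\underline S$. Put $R=\sqrt{r^2+4\mu^2}$ and $e=\sqrt{\ln(N(K+1)/\zeta)/(2n)}$. With probability at least $1-\zeta$, every $S$ in the class and every $\tau$ satisfy, for $t=\Phi(\tau+R/2)$,*

$$\mathbb P[W^S_{r/2}(X,Y)>t]\le\hat{\mathbb P}[W_0^S(X,Y)>\Phi(\tau)]+e,$$

$$\mathbb E|\{y:W^S_{-r/2}(X,y)\le t\}|\le\hat{\mathbb E}|\{y:W_0^S(X,y)\le\Phi(\tau+R)\}|+Ke.$$

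*Proof.* By Theorem 1,

$$W^S_{r/2}>t\ \Rightarrow\ W^{\overline S}_{r/2}>t\ \Rightarrow\ W_0^S>\Phi(\tau),$$

$$W^S_{-r/2}\le t\ \Rightarrow\ W^{\underline S}_{-r/2}\le t\ \Rightarrow\ W_0^S\le\Phi(\tau+R).$$

Apply the one-sided DKW inequality to the $N(K+1)$ random variables in the middle. ∎

A radius slack $\eta$ therefore needs a cover only at scale $\sqrt{r\eta/2}$. A direct margin argument would need scale of order $\eta$.

## 5 Comparison with existing methods

We compare with RSCP, PTT, CAS, BinCP and the single-sample method RCP1 (Zargarbashi et al., 2025). Each is given population quantiles, population ranks and exact expectations.

**Proposition 8.** *Let $\alpha<1/4$, $r>0$ and $K\ge2$. There are a base score on $\mathbb R$, a distribution and $\eta>0$ such that $\mathrm{OPT}(0,r+\eta)=1$, while each of these five methods has average size at least $(K+1)/2$. This holds for every offset and temperature of PTT and for every threshold of BinCP.*

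The proof is in Appendix C. On the same instance, Theorem 3 gives our algorithm an average size of at most $1+K\xi$.

## 6 Conclusion

The best post-training transformation need not be a step or a sigmoid, and it can be learned at rate $m^{-2/5}$. Reaching this rate requires deploying it with a different certificate from that of RSCP. Our benchmark is the best RSCP or RSCP+ rule, and our bounds are worst-case statistical bounds. We have not run experiments, and we do not claim that Step 1 can be solved in polynomial time.

## A Proof of Theorem 2 in Section 3

Put $t=\Phi(\tau)$ and $\lambda=g'(t)=\varphi(\tau+r)/\varphi(\tau)$. It suffices to show that

$$\Phi(\tau+R_k)=g(t)+\frac{(2\pi^2+o(1))\,\varphi(\tau+r)}{rk^2}.\tag{5}$$

### A.1 Upper bound

Let $k'=k+2$ and $w_j=\frac2{k'}\sin^2\frac{\pi j}{k'}$. Then $w_1+\dots+w_{k+1}=1$ and $w_{k+2}=0$. Let $U_j=\{Q>w_1+\dots+w_j\}$ and $p_j(x)=\mathbb P[S(x+\delta,y)\in U_j]$. Riemann sums give

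$$\sum_{j\le k}w_jp_j(x)\le W_0^{Q\circ S}(x,y)\le w_1+\sum_{j\le k}w_{j+1}p_j(x).$$

Put $a_j=g_{-r}(p_j(\tilde x))$, and include $y$ in $C'(\tilde x)$ when $\sum_{j\le k}w_ja_j\le t$. By (1) we have $a_j\le p_j(x)$, which gives the first inclusion.

For the second inclusion, define $G(\rho)=\max_{a\in[0,1]}[\rho g(a)-\lambda a]$. The maximizer is $\Phi(\tau+r^{-1}\ln\rho)$. Hence

$$G(0)=0,\qquad G(1)=g(t)-\lambda t,\qquad G''(\rho)=\frac{\varphi(\tau+r+r^{-1}\ln\rho)}{r\rho},$$

and $G''$ is bounded and continuous. Let $\rho_j=w_{j+1}/w_j$. If $y\in C'(\tilde x)$, then

$$W_0^{Q\circ S}(\tilde x,y)\le\lambda t+w_1+\sum_{j=1}^{k+1}w_jG(\rho_j)=g(t)+O(k^{-3})+\frac12\sum_{j=1}^{k+1}w_j(\rho_j-1)^2G''(\rho_j').$$

Here $\rho_j'$ lies between 1 and $\rho_j$, and we used $\sum_jw_j(\rho_j-1)=-w_1=O(k^{-3})$. Also,

$$w_j(\rho_j-1)^2=\frac2{k'}\sin^2\frac\pi{k'}\cdot\frac{\sin^2(\pi(2j+1)/k')}{\sin^2(\pi j/k')}.$$

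The last fraction is at most 9. As $j/k'\to u\in(0,1)$, it tends to $4\cos^2\pi u$, and $\rho_j\to1$. By dominated convergence, the last sum is $(4\pi^2+o(1))G''(1)/k^2$. This proves the upper bound in (5).

### A.2 Lower bound

Take $Q$ to be the identity, and suppose that it is simulated with inflation $R$. By A.1 we may assume $R\le r+o(1)$. After replacing redundant thresholds, we may also assume that the $U_j$ cut $[0,1]$ into $k+1$ nonempty intervals. Order the thresholds from left to right, and call the lengths of the intervals $w_1,\dots,w_{k+1}$.

We claim that for $1=a_0\ge a_1\ge\dots\ge a_{k+1}=0$,

$$\sum_{j=1}^{k+1}w_ja_j\le t\quad\Longrightarrow\quad\sum_{j=1}^{k+1}w_j\,g(a_{j-1})\le\Phi(\tau+R).\tag{6}$$

By continuity we may assume that the hypothesis is strict. Take a nondecreasing step score on $\mathbb R$ with $\mathbb P[S(\delta,y)\in U_j]=a_j$, whose values lie near the left ends of the intervals. Then $y\in C_0^{Q,\tau}(0)$. The predictor must therefore accept the vector $(g(a_j))_{j\le k}$ that it sees at $\tilde x=\epsilon$. Moving the values toward the right ends leaves this vector unchanged. The second inclusion then gives (6).

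First take $a_1=\dots=a_k=\min(1,t/(1-w_{k+1}))$. Then (6) gives $g(a_1)\le\Phi(\tau+R)$, so $w_{k+1}=O(R-r)=o(1)$. This also proves the remark about equal bins.

Now fix $0<\omega<\pi$ and put $\chi=-g''(t)/g'(t)=r/\varphi(\tau)$. The function

$$f(u)=-\frac{2\omega}\chi\tan\big(\omega(u-\tfrac12)\big)$$

is smooth and decreasing on $[0,1]$, and it satisfies $-f'-\chi f^2/2=2\omega^2/\chi$. Set $a_j=v+f(j/k)/k$ for $1\le j\le k$, with $v$ chosen so that $\sum w_ja_j=t$. Since $w_{k+1}\to0$, we have $v\to t$. Taylor expansion gives, uniformly for $2\le j\le k$,

$$g(a_{j-1})\ge g(v)+g'(v)(a_j-v)+\frac{2\omega^2\lambda/\chi-o(1)}{k^2}.$$

For large $k$ the inequality also holds at $j=1$ and $j=k+1$, with a constant to spare, because $a_0=1$ and $a_{k+1}=0$. Average it with the weights $w_j$. Concavity gives $g(v)+g'(v)(t-v)\ge g(t)$, and $\lambda/\chi=\varphi(\tau+r)/r$. So (6) yields the lower bound in (5) as $\omega\uparrow\pi$. ∎

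## B Lower bounds for Theorem 3 in Section 4

### B.1 Sites and anchors

We place finitely many *sites* far apart on $\mathbb R$ and choose a function $h$ for each site and label. We set $S(x,y)=h((x-x_*)/\sigma)$, where $x_*$ is the site nearest to $x$. For $|s|\le r$, the noisy score at $x_*+s\sigma$ is then within total variation distance $\iota$ of the law of $h(Z+s)$.

The error $\iota$ can be made arbitrarily small, and we choose it last. When we specify only a law, $h$ is its profile. Write $\mathrm{Ber}(u)$ for the law on $\{0,1\}$ with mean $u$.

Call $(Q,\tau)$ *anchored* if $C_0^{Q,\tau}$ accepts a designated pair with law $\mathrm{Ber}(\Phi(-\eta))$, and $C_r^{Q,\tau}$ rejects a designated pair with law $\mathrm{Ber}(\Phi(r+2\eta))$.

**Lemma B.1.** *An anchored rule can be replaced by one with $Q(0)=0$, $Q(1)=1$ and $-2\eta\le\tau\le3\eta$. The replacement is an affine rescaling of $Q$. It keeps $C_0$ and does not enlarge $C_r$.*

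*Proof.* Anchoring gives $Q(0)\le\Phi(\tau)<Q(1)$. Let $A(u)=Q(0)+(Q(1)-Q(0))u$. Replace $Q$ by $A^{-1}\circ Q$ and $\Phi(\tau)$ by $A^{-1}(\Phi(\tau))$. This keeps $C_0$.

Since $A(u)$ is a convex combination of $0,u,1$, concavity gives $g(A(u))\ge A(g(u))$. So $C_r$ does not grow, and the new rule is anchored. It therefore satisfies $\Phi(\tau)\ge\Phi(-\eta)-\iota$ and $\Phi(\tau+r)\le\Phi(r+2\eta)+\iota$. For small $\iota$ these give the bounds on $\tau$. ∎

### B.2 A common reduction

Let $d$ be even, and let $\theta\in\{\pm1\}^d$ satisfy $\theta_{2j}=-\theta_{2j-1}$. Put $v_i=i/(d+1)$. Choose $Q_\theta\in\mathcal M$ with

$$Q_\theta(0)=0,\qquad Q_\theta(1)=1,\qquad Q_\theta(v_i)=\frac{2i-1-\theta_i}{2d}.$$

For $0<\Delta\le1/4$, let $\pi_i$ put mass $a_i=\frac12-\Delta\frac{2i-1}{2d}$ at 1, mass $\Delta$ at $v_i$, and the rest at 0. Then

$$\mathbb E_{\pi_i}Q_\theta=\frac12-\frac{\theta_i\Delta}{2d}.\tag{7}$$

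Define

$$\kappa_0=\frac{\min(\alpha,1-\alpha)}{10},\qquad\kappa=\frac{\kappa_0}d,\qquad\gamma=\frac{10\xi}{\kappa_0}\le\frac12,\qquad w_i=2(1-\gamma\theta_i).$$

Both constructions use a base score that does not depend on $\theta$. Their distributions $P_\theta$ have the following atoms.

- For $1\le i\le d$, the pair $(x_i,1)$ has mass $\kappa$ and the pair $(x_i',2)$ has mass $w_i\kappa$. Label 1 has law $\pi_i$ at $x_i$.
- Auxiliary atoms, specified below, have total mass at most $6\kappa_0$.
- A neutral site has mass $\alpha-\xi-\kappa_0/2$ and a uniform label. Both scores equal 1 there.
- An easy site has the remaining mass and true label 2. Labels 1 and 2 have scores 1 and 0 there.

We will check that the rule $(Q_\theta,0)$ misses only the neutral site and the atoms $(x_i,1)$ with $\theta_i=-1$. Its coverage is then $1-\alpha+\xi$. We will also list *reference sets* that contain $C^{Q_\theta,0}_{r+\eta}$. They are $\emptyset$ at the neutral site and $\{2\}$ at the easy site. Their mean size $s_\theta$ is at least $\mathrm{OPT}(\alpha-\xi,r+\eta)$.

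Define the *cost* of a predictor as its mean size minus twice its coverage. The reference cost is $s_\theta-2(1-\alpha+\xi)$. No predictor has lower cost than the reference at the neutral site or the easy site. Let $I_i$ indicate that the procedure includes label 1 at $x_i'$. In each construction we will show that

$$\mathbb E_\theta[\text{cost}]\ge s_\theta-2(1-\alpha+\xi)+2\gamma\kappa\sum_{i=1}^d\mathbb P_\theta\big[I_i\ne\mathbf 1\{\theta_i=1\}\big].\tag{8}$$

This suffices, by Assouad's argument. Flipping one pair of signs changes $P_\theta$ by KL divergence $4\kappa\gamma\ln\frac{1+\gamma}{1-\gamma}\le16\kappa\gamma^2$. If $m\le1/(32\kappa\gamma^2)$, Pinsker's inequality bounds the total variation distance between the two samples by $1/2$. Each probability in (8) then averages at least $1/4$ over $\theta$.

Since the procedure has coverage at least $1-\alpha$, its expected size for some $\theta$ is at least

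$$s_\theta-2\xi+\gamma\kappa_0/2=s_\theta+3\xi .$$

As $K=2$, it is not competitive. Hence competitiveness requires

$$m>\frac{\kappa_0\,d}{3200\,\xi^2}.$$

### B.3 Arbitrary procedures: $d\asymp\eta^{-1/2}$

Let each $x_i$ be a site, and let $x_i'=x_i+\epsilon$. Add the atoms $(x_i-\epsilon,1)$, each of mass $\kappa$. Near $x_i$, give label 2 the score $\mathbf 1\{x<x_i+\epsilon/2\}$. Its smoothed scores at $x_i-\epsilon$ and $x_i'$ are $\Phi(3r/2)$ and $\Phi(-r/2)$, up to $\iota$. For $\eta<r/2$, it is excluded at the first point and covered at the second.

Let $M_1=\min g'$ and $M_2=\max|g''|$ on $[1/4,3/4]$, and set $\Delta=2M_1/(M_2d)$. For large $d$, label 1 is covered at $x_i-\epsilon$, because $g_{-r}(\frac12+\Delta)<\frac12$. By (7), it is covered at $x_i$ exactly when $\theta_i=1$. If $\theta_i=-1$, its smoothed score at $x_i'$ is, up to $\iota$,

$$\Big(1-\frac id\Big)g(a_i)+\frac id\,g(a_i+\Delta)\ \ge\ g\Big(\frac12+\frac\Delta{2d}\Big)-\frac{M_2\Delta^2}8\ \ge\ \Phi(r)+\frac{M_1^2}{2M_2d^2}.$$

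This exceeds $\Phi(r+\eta)$ for a suitable even $d\asymp\eta^{-1/2}$.

The reference sets therefore contain label 1 at $x_i-\epsilon$ and $x_i$, and also at $x_i'$ when $\theta_i=1$. They contain label 2 at $x_i$ and $x_i'$.

Now consider any robust procedure. Let $c_-,c_\circ,c_+$ be its probabilities of including label 1 at $x_i-\epsilon,x_i,x_i'$. Let $e_\circ,e_+$ be those for label 2 at $x_i,x_i'$. These probabilities average over the sample. We measure coverage under the attack that moves each atom to its least favorable admissible point among the three. This attack does not depend on the sample.

In units of $\kappa$, label 1 costs at least

$$c_-+c_\circ+w_ic_+-2\min(c_-,c_\circ)-2c_+\ge-2\gamma\theta_ic_+,$$

while its reference cost is $-2\gamma\mathbf 1\{\theta_i=1\}$. Since $w_i\ge1$, label 2 costs at least

$$e_\circ+w_ie_+-2w_i\min(e_\circ,e_+)\ge1-w_i,$$

which is its reference cost. The excess is thus at least $2\gamma|c_+-\mathbf 1\{\theta_i=1\}|$. Summing over $i$ gives (8). ∎

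### B.4 Procedures of RSCP type: $d\asymp\eta^{-1}$

Here coverage means coverage of $C_0$. Set

$$\Delta=\tfrac12\min\big(\Phi(r)-\tfrac12,\ 1-\Phi(r)\big),\qquad D=\Phi(r)-\tfrac12-3\eta,$$

and let $d$ be the largest even integer at most $\Delta/(8\eta)$.

All the points $x_i,x_i'$ are now separate sites. At $x_i'$, the law of label 1 is $\pi_i$ with mass $D$ moved from 0 to 1. Add two anchor atoms $(x_0,1)$ and $(x_0',2)$, each of mass $3\kappa_0$. Label 1 has the laws $\mathrm{Ber}(\Phi(-\eta))$ and $\mathrm{Ber}(\Phi(r+2\eta))$ at these two sites. Give label 2 the score 0 where it is the true label and 1 elsewhere. The rule $(Q_\theta,0)$ then has the least possible cost for label 2.

For label 1, this rule covers $x_0$, and it covers $x_i$ exactly when $\theta_i=1$. At inflation $r+\eta$ it excludes $x_0'$. It also excludes $x_i'$ when $\theta_i=-1$, because $\frac12+\frac\Delta{2d}+D\ge\Phi(r)+\eta$. The reference includes label 1 at all the other points $x_i,x_i'$. Its cost for label 1 on the $i$-th pair of sites is $\kappa(1-2\gamma\mathbf 1\{\theta_i=1\})$.

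*Suppose the learned rule is not anchored.* It loses at least $3\kappa_0$ at an anchor and gains at most $2\kappa$ on each of the $d$ pairs. Its excess cost is at least $\kappa_0\ge2\gamma\kappa d$.

*Suppose it is anchored.* Normalize it by Lemma B.1. This does not raise its cost or depend on $\theta$, and we define $I_i$ from the normalized rule. The smoothed score of label 1 at $x_i$ is at most $\frac12+\Delta+\iota\le\Phi(r-2\eta)$, so label 1 is included there. Since $\varphi\le0.4$,

$$\Phi(\tau+r)-\Phi(\tau)\ge\Phi(r-2\eta)-\Phi(3\eta)\ge D+\eta .$$

The smoothed scores at $x_i$ and $x_i'$ differ by at most $D+2\iota$. So covering $(x_i,1)$ forces $I_i=1$. The cost on the $i$-th pair is therefore at least $\kappa(1-2I_i+w_iI_i)=\kappa(1-2\gamma\theta_iI_i)$.

In both cases the excess is at least $2\gamma\kappa\sum_i|I_i-\mathbf 1\{\theta_i=1\}|$, which gives (8). ∎

## C Proof of Proposition 8 in Section 5

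Take $0<v_1<v_2<1$, with $v_1$ and $\eta$ small. Put $q=\Phi(-\eta)$, and define $a$ by $q+(1-q)a=\Phi(r+2\eta)$. Use two equally likely sites, both with true label 1, and the following laws.

| | True label | Every other label |
|---|---|---|
| Site 1 | $\mathrm{Ber}(q)$ | $\mathrm{Ber}(\Phi(r+2\eta))$ |
| Site 2 | all mass at $v_2$ | mass $a$ at 1, the rest at $v_1$ |

Let $Q$ send $(0,v_1,v_2,1)$ to $(0,q,q,1)$. Up to $\iota$, the true labels have smoothed score $\Phi(-\eta)$ and all others have $\Phi(r+2\eta)$. Taking $\tau=0$ gives $\mathrm{OPT}(0,r+\eta)=1$.

**RSCP and BinCP.** A rule $(Q,\tau)$ with coverage $1-\alpha$ must cover both sites. If its size is below $(K+1)/2$, it must also exclude every false label, so it is anchored. After the normalization of Lemma B.1, site 2 gives $Q(v_2)\le\frac12+O(\eta)$ and $Q(v_1)\ge\frac12-O(\eta)$. Thus

$$Q(v_1)=\tfrac12+O(\eta),\qquad Q(v_2)=\tfrac12+O(\eta).$$

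This rules out every step. It also rules out the identity, since $v_1$ is small.

**PTT.** With random tie-breaking, $Q(v)$ is the average of a rescaled sigmoid $F$ over the interval of ranks of $v$. The interval of $v_2$ has length at least $0.4$. Let $u$ be its left end and $u'$ its midpoint. Then

$$Q(v_1)\le F(u)\le\frac{F(u)+F(u')}2\le Q(v_2).$$

So $F(u)$ and $F(u')$ both equal $\frac12+O(\eta)$, while $F(0)\le0$ and $F(1)\ge1$. Hence $F'=O(\eta)$ somewhere in $(u,u')$, and $F'\ge1/3$ somewhere on each side of this interval. This is impossible, because the derivative of a sigmoid is unimodal.

**CAS.** For $s\in\{0,r\}$, site 1 forces a threshold of at least $\Phi(s-\eta)$. The false labels at site 2 have $W_{s-r}\le v_1+g_{s-r}(a)$. Both bounds hold up to errors that vanish with $\iota$. As $\eta\to0$, we have $a\to2\Phi(r)-1<\Phi(r)$. These labels are therefore included when $v_1$ and $\eta$ are small. Binning only enlarges the sets.

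**RCP1.** This method compares one noisy score with a quantile, of level at least $1-\alpha$, of the noisy true-label scores. Those scores equal 1 with probability at least $q/2-\iota>\alpha$. The threshold is therefore 1, and every label is included. ∎

## D Other related works

Minimizing size under an empirical coverage constraint and then recalibrating follows Bai et al. (2022), whose bounds require a class of bounded complexity. Montasser et al. (2019) showed that robust learning can require leaving the hypothesis class. Theorem 3 gives a polynomial separation of this kind, in which the restriction is the choice of certificate. The tolerant learning bounds of Ashtiani et al. (2023) depend on the VC dimension and on the doubling dimension of the input space, and neither is bounded here. Jeary et al. (2024) replace smoothing by neural network verification, and Zargarbashi et al. (2025, 2026) reduce the number of forward passes. These last three works do not study how to learn the transformation.
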